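\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\esp}{\mathop{\mathrm{E}{}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\sca}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Injective Norm of a Gaussian Tensor:\\ Halving the Order in Lata{\l}a's Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Lata{\l}a bounded the injective norm of a centered Gaussian tensor of order $k$, with arbitrary covariance, by a sum of partition norms. We show that in dimension $n$ the terms of order larger than $\lceil k/2\rceil$ can be deleted, at the price of a factor $\sqrt{\log n}$, and we give a dimension free version of this fact. We deduce a Khintchine inequality for tensors of every order $k\geq 2$, two-sided up to a factor $C_k n^{1/2-1/k}\sqrt{\log n}$. We also prove the conjectured type~$2$ estimate for $k$-linear forms on $\ell_p^n$ in the range $p\geq 2\lceil k/2\rceil$. For general $k$ it was known when $p\geq 2k$.
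\end{abstract}

\section{Introduction}

The main step in Lata{\l}a's computation of the moments of a Gaussian chaos~\cite{latala} is an upper bound on the injective norm of a random tensor
\[ G=\sum_l g_l A_l , \]
where the $g_l$ are independent standard Gaussian variables and the $A_l$ are deterministic elements of $(\R^n)^{\otimes k}$. Lehec~\cite{lehec} drew attention to this bound for its own sake and derived it from the generic chaining. In the sharper form due to Aden-Ali~\cite{adenali}, it says that for every $\tau>0$
\begin{equation}
\label{old}
\esp\norm{G}\leq C_k\sum_{j=0}^k \tau^{j-1}\sigma_j .
\end{equation}
Here $\sigma_j^2$ is the largest mean square Hilbert--Schmidt norm that one obtains by contracting $G$ with $k-j$ unit vectors.

The term $\sigma_1$ is also a lower bound, up to a constant, but the right-hand side of~\eqref{old} can exceed it by a factor $n^{1/2-1/(2k)}$. For matrices this loss is spurious, since the non-commutative Khintchine inequality~\cite{lpp} gives $\esp\norm{G}\leq C\sqrt{\log n}\,\sigma_1$. Thus $\sigma_2$ is not needed when $k=2$. We prove that a similar phenomenon takes place in every order: for $\tau\in(0,1]$
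\begin{equation}
\label{new}
\esp\norm{G}\leq C_k\sqrt{\log n}\sum_{j=0}^{\lceil k/2\rceil} \tau^{j-1}\sigma_j .
\end{equation}
The inequality remains true when the supremum defining $\norm{G}$ and those defining the $\sigma_j$ are restricted to one and the same set, and in that generality the index $\lceil k/2\rceil$ cannot be lowered. There is also a dimension free version, which contains both \eqref{old} and~\eqref{new}.

We give two applications. The first one is the estimate
\begin{equation}
\label{khintchine}
\esp\norm{G}\leq C_k\, n^{\frac12-\frac1k}\sqrt{\log n}\ \sigma_1 \qquad (k\geq 2).
\end{equation}
It follows at once from~\eqref{new} when $k$ is even. The odd case is more delicate and uses the restricted form of~\eqref{new} twice. The second application concerns the space of $k$-linear forms on $\ell_p^n$, $p\geq 2$. Its type~$2$ constant was studied by Bandeira, Gopi, Jiang, Lucca and Rothvoss~\cite{bgjlr}, and is conjectured to be $n^{1/2-1/p}$ up to logarithmic factors, see~\cite{lucca}. The estimates of \cite{bgjlr,adenali} confirm this for $p\geq 2k$. We confirm it for $p\geq 2\lceil k/2\rceil$, hence for all $p\geq k$ if $k$ is even. For $k\geq3$ and smaller $p$ we improve the known exponent but do not reach the conjecture. In particular we do not claim that~\eqref{khintchine} is sharp for $k\geq3$. Much more is known when the entries of $G$ are independent, see~\cite{boedihardjo,daiwang}.

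The proofs of~\eqref{old} hide a vector $x$ in a Gaussian noise and pay for the translation of the Gaussian measure, see for instance \cite[Lemma~10]{lehec}. All $k$ variables are noisy at the same time, and this is why $\sigma_k$ appears. We use a non-commutative noise instead. An operator $a$ has two second moments, those of $aa^*$ and $a^*a$, and one can be made much smaller than the other at a logarithmic cost. If we use $a$ for half of the variables and $a^*$ for the other half, then no more than $\lceil k/2\rceil$ variables are noisy at once.

Let us say where the ingredients come from. The use of relative entropy follows the scheme of Aden-Ali~\cite{adenali}, who also announces a matrix version of that scheme, joint with Cherapanamjeri, Shetty and Zhivotovskiy, which recovers the matrix Khintchine inequality. Replacing a tensor by a matrix acting on tensor powers is the idea of Kerenidis and de~Wolf~\cite{kdw} for locally decodable codes. It is also the basis of the Kikuchi matrices~\cite{wem} and of their bosonic variant~\cite{hastings}. The earlier result closest to~\eqref{new} is that of Bri\"et and Gopi~\cite{brietgopi}, who obtained the index $\lceil k/2\rceil$ for polynomials on the discrete cube given by hypergraphs of bounded degree. The arguments of \cite{kdw,brietgopi} exploit the sparsity of the tensors, whereas ours are arbitrary. Finally, squaring a form of odd order is a standard device, used for codes in \cite{agkm,bhkl,jm} together with combinatorial decompositions of hypergraphs. Here a duality argument takes the place of these decompositions.

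\section{Notations, statement of the results}

\subsection{Tensors and multi-affine maps}

We mostly keep the notations of~\cite{lehec}. Euclidean spaces are real and finite dimensional, and $C_k$ is a constant depending only on $k$, whose value may change from line to line. Let $F_1,\dotsc,F_{k+1}$ be Euclidean spaces. For $I\subset[k+1]=\{1,\dotsc,k+1\}$ we write $F_I$ for the Euclidean tensor product of the $F_i$, $i\in I$, and $x_I=\bigotimes_{i\in I}x_i$. Euclidean and Hilbert--Schmidt norms are denoted by $\abs{\cdot}$, and so are cardinalities. If $A\in F_J$ and $u\in F_I$ with $I\subset J$, then $\sca{A,u}\in F_{J\backslash I}$ is their contraction. The injective norm of $U\in F_I$ is
\[ \norm{U}=\sup\{\sca{U,x_I};\ \abs{x_i}\leq1 \text{ for } i\in I\} . \]

Throughout, $X$ is a standard Gaussian vector of $F_{k+1}$, with coordinates $(g_l)$ in an orthonormal basis $(e_l)$, and $T$ is the product of the unit balls of $F_1,\dotsc,F_k$. Given $A\in F_{[k+1]}$ we let $A_l=\sca{A,e_l}$, so that $\sca{A,X}=\sum g_lA_l$. For $0\leq j\leq k$ we set
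\[ \sigma_j=\max_{I\subset[k],\ \abs{I}=j}\ \sup_{x\in T}\ \abs{\sca{A,x_{[k]\backslash I}}} . \]
The supremum is Lata{\l}a's norm of $A$ for the partition made of $I\cup\{k+1\}$ and singletons. If $F_1,\dotsc,F_k$ have dimension at most $n$, expanding in orthonormal bases shows that
\begin{equation}
\label{trivial}
\sigma_j\leq\sigma_{j+1}\leq\sqrt n\,\sigma_j
\qquad\text{and}\qquad
\abs{U}\leq n^{\frac{\abs{I}-1}{2}}\norm{U}\quad (U\in F_I,\ \emptyset\neq I\subset[k]).
\end{equation}

A map $\Phi\colon F_1\times\dotsb\times F_k\to F_{k+1}$ is \emph{multi-affine} if it is affine in each variable. For $I\subset[k]$ we let $\partial_I\Phi(x)\in F_{I\cup\{k+1\}}$ be its mixed derivative with respect to the variables $x_i$, $i\in I$, with $\partial_\emptyset\Phi=\Phi$. For example, if $\Phi(x)=\sca{A,x_{[k]}}$ then $\partial_I\Phi(x)=\sca{A,x_{[k]\backslash I}}$.

Lastly, we shall divide the variables into two groups: those in a set $L\subset[k]$ are \emph{on the left} and the others are \emph{on the right}. A set $I\subset[k]$ is \emph{one-sided} if $I\subset L$ or $I\cap L=\emptyset$. We let $m=\lceil k/2\rceil$. If $L=[m]$, a one-sided set has at most $m$ elements.

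\subsection{Main results}

\begin{theorem}
\label{euclid}
Let $k,n\geq2$, assume that $F_1,\dotsc,F_k$ have dimension at most $n$, and let $A\in F_{[k+1]}$. Then
\[ \sqrt{2/\pi}\ \sigma_1\leq\esp\norm{\sca{A,X}}\leq C_k\,n^{\frac12-\frac1k}\sqrt{\log n}\ \sigma_1 . \]
\end{theorem}

For a tensor $U$ over $\R^n$, let $\norm{U}_p$ be its norm as a multilinear form on $\ell_p^n$. Let $t_{k,p}(n)$ be the best constant such that
\[ \esp\Bigl\lVert\sum g_lA_l\Bigr\rVert_p\leq t_{k,p}(n)\Bigl(\sum\norm{A_l}_p^2\Bigr)^{1/2} \]
for every finite sequence $(A_l)$ in $(\R^n)^{\otimes k}$.

\begin{theorem}
\label{type}
For $k,n\geq2$ and $2\leq p\leq\infty$ we have
\[ \sqrt{2/\pi}\ n^{\frac12-\frac1p}\leq t_{k,p}(n)\leq C_k\,n^{\frac12-\frac1{\max(p,2m)}}\sqrt{\log n} . \]
Moreover $t_{k,2}(n)\leq C_k\,n^{\frac12-\frac1k}\sqrt{\log n}$, whatever the parity of $k$.
\end{theorem}

Both theorems rest on the next inequality, of which \eqref{new} is a particular case. Observe that the derivatives are evaluated only at points of $S$.

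\begin{theorem}
\label{half}
Assume that $F_1,\dotsc,F_k$ have dimension at most $n$, where $n\geq2$. Let $\Phi$ be multi-affine, let $S$ be a non-empty subset of $T$ and let $L\subset[k]$. For every $\tau\in(0,1]$
\[ \esp\sup_{x\in S}\sca{\Phi(x),X}\leq C_k\sqrt{\log n}\ \sup_{x\in S}\ \max_{I\text{ one-sided}}\ \tau^{\abs{I}-1}\abs{\partial_I\Phi(x)} . \]
\end{theorem}

In the dimension free version the other sets $I$ are still present, but with a weight as small as we wish.

\begin{theorem}
\label{free}
Let $A\in F_{[k+1]}$, let $S$ be a non-empty subset of $T$, let $L\subset[k]$ and set $e(I)=\min(\abs{I\cap L},\abs{I\backslash L})$. For every $\tau>0$ and $\theta\in(0,1)$
\[ \esp\sup_{x\in S}\sca{A,x_{[k]}\otimes X}\leq
\Bigl(2k\,\frac{\log(1/\theta)}{1-\theta}\ \sup_{x\in S}\sum_{I\subset[k]}\theta^{e(I)}\tau^{2\abs{I}-2}\abs{\sca{A,x_{[k]\backslash I}}}^2\Bigr)^{1/2} . \]
\end{theorem}

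Letting $\theta\to1$ gives back~\eqref{old}. To compare the two bounds, put
\[ \Sigma_r=\max_{1\leq j\leq r}\sigma_j^{1/j}\sigma_0^{1-1/j} . \]
After optimization in $\tau$, inequality \eqref{old} reads $\esp\norm{\sca{A,X}}\leq C_k\Sigma_k$.

\begin{corollary}
\label{cor}
For every non-zero $A\in F_{[k+1]}$
\[ \esp\norm{\sca{A,X}}\leq C_k\,\Sigma_m\sqrt{\log(2\Sigma_k/\Sigma_m)} . \]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{free} with $S=T$, $L=[m]$, $\tau=\sigma_0/\Sigma_m$ and $\theta=(\Sigma_m/(2\Sigma_k))^{2k}$. For $j\leq m$ we have $\tau^{j-1}\sigma_j\leq\Sigma_m$. If $\abs{I}=j>m$ then $e(I)\geq1$, and
$\sqrt\theta\,\tau^{j-1}\sigma_j\leq\sqrt\theta\,\Sigma_k^j/\Sigma_m^{j-1}\leq\Sigma_m$.
\end{proof}

For matrices the bound is $C\sigma_1\sqrt{\log(2+\sigma_0\sigma_2/\sigma_1^2)}$. It implies the non-commutative Khintchine inequality for the operator norm, and its logarithm is bounded when the entries are i.i.d.

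The index $m$ is optimal in Theorem~\ref{half}. Indeed, let $P$ be the odd polynomial such that $P(1)=1$ and $P'$ is proportional to $(1-t^2)^{m-1}$. Its degree is $2m-1\leq k$, so $P(t)=b(t,\dotsc,t)$ for some symmetric multi-affine function $b$ on $\R^k$. On the diagonal, $\partial_Ib$ is a multiple of $P^{(\abs{I})}$. Take all the spaces equal to $\R^n$ and let
\[ \Phi(x)=n^{-1/2}\bigl(b(\sqrt n\,x_{1,l},\dotsc,\sqrt n\,x_{k,l})\bigr)_{l\leq n},\qquad
S=\bigl\{n^{-1/2}(\epsilon,\dotsc,\epsilon);\ \epsilon\in\{-1,1\}^n\bigr\} . \]
On $S$ we have $\abs{\Phi}=1$ and $\partial_I\Phi=0$ for $1\leq\abs{I}<m$. Yet $\esp\sup_S\sca{\Phi,X}=\sqrt{2n/\pi}$, so the derivatives of order $m$ cannot be omitted. They have norm at most $C_kn^{m/2}$, and Theorem~\ref{half} with $\tau=n^{-1/2}$ gives the right answer up to $\sqrt{\log n}$. The logarithm cannot be removed in general either: for $k\geq2$ and $A=\sum_{l\leq n}e_l^{\otimes(k+1)}$ we have $\sigma_0=\dotsb=\sigma_m=1$ and $\norm{\sca{A,X}}=\max\abs{g_l}$.

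\subsection{First consequences of Theorem~\ref{half}}

The lower bound in Theorem~\ref{euclid} is the inequality $\esp\abs{Y}\geq\sqrt{2/\pi}\,(\esp\abs{Y}^2)^{1/2}$, applied to the Gaussian vectors $Y=\sca{A,x_{[k]\backslash\{i\}}\otimes X}$. If $k=2m$, the upper bound follows from Theorem~\ref{half} with $S=T$, $L=[m]$ and $\tau=n^{1/k-1/2}$. Indeed $\sigma_0\leq\sigma_1$, and \eqref{trivial} gives $\tau^j\sigma_j\leq n^{j/k-1/2}\sigma_1\leq\sigma_1$ for $1\leq j\leq m$.

For Theorem~\ref{type} we need a case of the multilinear Hardy--Littlewood inequality~\cite{praciano}. We include a short proof.

\begin{lemma}
\label{HL}
If $U\in(\R^n)^{\otimes j}$, $j\geq 1$ and $p\geq2$, then $\abs{U}\leq C_j\max(1,n^{j/p-1/2})\norm{U}_p$.
\end{lemma}
\begin{proof}
By H\"older's inequality it suffices to treat $p=2j$. Assume that $\abs{U}=1$ and let $a_s(i)$ be the sum of the squares of the entries whose $s$-th index is $i$. Assign each multi-index $(i_1,\dotsc,i_j)$ to an $s$ for which $a_s(i_s)$ is minimal. We may suppose that the squares of the entries assigned to $s=1$ add up to at least $1/j$. Let $b(i)\leq a_1(i)$ be the part of this sum coming from the entries with first index $i$. For $s\geq2$ let $x_s=(\pm a_s(i)^{1/p})_{i\leq n}$, with independent random signs. These are unit vectors of $\ell_p^n$. If $p'$ is the conjugate exponent, the vector $v=\sca{U,x_2\otimes\dotsb\otimes x_j}$ satisfies
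\[ \esp v_i^2\geq b(i)\,a_1(i)^{(j-1)/j}\geq b(i)^{2/p'} . \]
The multiple Khintchine inequality gives $b(i)\leq C_j\esp\abs{v_i}^{p'}$. Summing over $i$ we obtain $1/j\leq C_j\norm{U}_p^{p'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{type}]
The lower bound is given by $A_l=e_l\otimes e_1\otimes\dotsb\otimes e_1$, $l\leq n$. The last assertion follows from Theorem~\ref{euclid}, because $\sigma_1^2\leq\sum\norm{A_l}^2$. Now assume that $\sum\norm{A_l}_p^2=1$. Let $R=n^{1/2-1/p}$ be the Euclidean radius of the unit ball $B_p^n$ of $\ell_p^n$, let $\bar p=\max(p,2m)$ and
\[ S=(R^{-1}B_p^n)^k,\qquad \Phi(x)=R^k\bigl(\sca{A_l,x_{[k]}}\bigr)_l,\qquad \tau=n^{1/\bar p-1/2} . \]
Note that $\tau R=n^{1/\bar p-1/p}\leq1$. If $x\in S$ and $\abs{I}=j\leq m$, then Lemma~\ref{HL} (or the definition of $\norm{\cdot}_p$, when $j=0$) yields
\[ \tau^j\abs{\partial_I\Phi(x)}\leq C_k(\tau R)^j\max(1,n^{j/p-1/2})\leq C_k\max(1,n^{j/\bar p-1/2})=C_k . \]
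By Theorem~\ref{half} with $L=[m]$, we get $\esp\norm{\sum g_lA_l}_p\leq C_k\tau^{-1}\sqrt{\log n}$.
\end{proof}

What remains to be established is Theorem~\ref{half}, Theorem~\ref{free} and the odd case of Theorem~\ref{euclid}.

\section{The trace inequality}

A \emph{state} on a Euclidean space $\HH$ is a symmetric positive semi-definite operator of trace one. The relative entropy of a state $\rho$ with respect to an invertible state $\omega$ is
\[ D(\rho\,\vert\,\omega)=\tr\rho(\log\rho-\log\omega) . \]
It is additive under tensor products. We use two classical facts. The first one is the Gibbs variational principle: for every symmetric $M$ and every state $\rho$
\begin{equation}
\label{gibbs}
\tr\rho M-\tr\rho\log\rho\leq\log\tr\E^M .
\end{equation}
The second one is Lieb's theorem~\cite{lieb}, according to which $Y\mapsto\tr\exp(M+\log Y)$ is concave on positive definite operators. As observed by Tropp~\cite{tropp}, together with Jensen's inequality it implies that
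\begin{equation}
\label{lieb}
\esp\tr\exp(M+gH)\leq\tr\exp(M+H^2/2)
\end{equation}
for symmetric $M,H$ and a standard Gaussian variable $g$.

\begin{lemma}
\label{states}
Let $(H_l)$ be finitely many symmetric operators, let $\omega$ be an invertible state and let $(\rho_x)_{x\in S}$ be a family of states. Assume that $D(\rho_x\,\vert\,\omega)\leq h$ and $\sum_l\tr\rho_xH_l^2\leq v$ for all $x\in S$. Then
\[ \esp\sup_{x\in S}\sum_lg_l\tr\rho_xH_l\leq\sqrt{2hv} . \]
\end{lemma}
\begin{proof}
Let $\beta>0$ and $M=\log\omega+\beta\sum g_lH_l-\frac{\beta^2}2\sum H_l^2$. Using \eqref{lieb} once for each $l$, we find $\esp\tr\E^M\leq\tr\omega=1$, hence $\esp\log\tr\E^M\leq0$. By~\eqref{gibbs}, for every $x\in S$
\[ \beta\sum_lg_l\tr\rho_xH_l\leq\log\tr\E^M+h+\beta^2v/2 . \]
Take the supremum, then the expectation, and optimize in $\beta$.
\end{proof}

The point of this formulation is that $\sum H_l^2$ is tested only against the states $\rho_x$. In our applications its operator norm may be far larger than $v$.

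\section{Proof of Theorems \ref{half} and~\ref{free}}

The two proofs share a computation. Given $x=(x_1,\dotsc,x_k)$, consider on each $F_i$ a bilinear form $\beta_i(u,v)=\alpha_i\sca{u,x_i}\sca{v,x_i}+w_i\sca{u,v}$, where $0\leq\alpha_i\leq1$ and $w_i\geq0$. Expanding the tensor product of these forms, we see that for all $U\in F_{[k]}$
\begin{equation}
\label{expand}
(\beta_1\otimes\dotsb\otimes\beta_k)(U,U)\leq\sum_{I\subset[k]}\Bigl(\prod_{i\in I}w_i\Bigr)\abs{\sca{U,x_{[k]\backslash I}}}^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{half}]
Assume first that $\Phi(x)=\sca{A,x_{[k]}}$ and that $\abs{x_i}=1$ for all $x\in S$ and all $i$. Let $q=\lceil\tau^{-2}\rceil$, let $\Sym^q(F_i)\subset F_i^{\otimes q}$ be the space of symmetric tensors, and for $u\in F_i$ let
\[ a_i(u)\colon\Sym^q(F_i)\to\Sym^{q-1}(F_i) \]
be the contraction of the first factor with $u$. Its adjoint maps $\psi$ to the symmetrization of $u\otimes\psi$. Therefore
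\begin{align*}
a_i(u)\,x_i^{\otimes q}&=\sca{u,x_i}\,x_i^{\otimes(q-1)},\\
\bigl\langle a_i(u)^*x_i^{\otimes(q-1)},a_i(v)^*x_i^{\otimes(q-1)}\bigr\rangle&=(1-\tfrac1q)\sca{u,x_i}\sca{v,x_i}+\tfrac1q\sca{u,v} .
\end{align*}
Let
\[ \HH=\bigotimes_{i\in L}\Sym^q(F_i)\otimes\bigotimes_{i\notin L}\Sym^{q-1}(F_i),\qquad
\psi_x=\bigotimes_{i\in L}x_i^{\otimes q}\otimes\bigotimes_{i\notin L}x_i^{\otimes(q-1)}, \]
and define $\HH'$ and $\psi'_x$ by exchanging $q$ and $q-1$. Let $Q\colon F_{[k]}\to\mathcal L(\HH,\HH')$ be the linear map such that
\begin{equation}
\label{Q}
Q(u_1\otimes\dotsb\otimes u_k)=\bigotimes_{i\in L}a_i(u_i)\otimes\bigotimes_{i\notin L}a_i(u_i)^* .
\end{equation}
Then $\sca{Q(U)\psi_x,\psi'_x}=\sca{U,x_{[k]}}$. Since $1/q\leq\tau^2$, inequality \eqref{expand} gives
\[ \abs{Q(U)\psi_x}^2\leq\sum_{I\subset[k]\backslash L}\tau^{2\abs{I}}\abs{\sca{U,x_{[k]\backslash I}}}^2,\qquad
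\abs{Q(U)^*\psi'_x}^2\leq\sum_{I\subset L}\tau^{2\abs{I}}\abs{\sca{U,x_{[k]\backslash I}}}^2 . \]
On $\HH\oplus\HH'$, let $\omega$ be the normalized identity, let $\rho_x$ be the orthogonal projection on the line spanned by $(\psi_x,\psi'_x)$, and let
\[ H_l=\begin{pmatrix}0&Q(A_l)^*\\Q(A_l)&0\end{pmatrix} . \]
We have $\sum g_l\tr\rho_xH_l=\sca{\Phi(x),X}$ and
\[ \sum_l\tr\rho_xH_l^2\leq\sum_{I\text{ one-sided}}\tau^{2\abs{I}}\abs{\partial_I\Phi(x)}^2,\qquad
D(\rho_x\,\vert\,\omega)\leq\log(2n^{kq})\leq C_k\tau^{-2}\log n . \]
Lemma~\ref{states} gives the result in this case.

In general, $\Phi(x)=\tilde\Phi\bigl((x_1,1),\dotsc,(x_k,1)\bigr)$ for a multilinear map $\tilde\Phi$ on $\prod(F_i\oplus\R)$. Add one more coordinate to each space, on which $\tilde\Phi$ does not depend, and let $\tilde A$ be the tensor of $2^{k/2}\tilde\Phi$. The vectors
\[ \tilde x_i=2^{-1/2}\bigl(x_i,1,(1-\abs{x_i}^2)^{1/2}\bigr) \]
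have norm one and $\Phi(x)=\sca{\tilde A,\tilde x_{[k]}}$. Write an element of $F_i\oplus\R$ as $(u,s)=(u-sx_i,0)+s(x_i,1)$. The change of coordinates $(u,s)\mapsto(u-sx_i,s)$ has norm at most~$2$, and in the new coordinates the components of $\sca{\tilde A,\tilde x_{[k]\backslash I}}$ are the tensors $2^{\abs{I}/2}\partial_J\Phi(x)$, $J\subset I$. As $\tau\leq1$, we get
\[ \tau^{\abs{I}}\abs{\sca{\tilde A,\tilde x_{[k]\backslash I}}}\leq C_k\max_{J\subset I}\tau^{\abs{J}}\abs{\partial_J\Phi(x)} . \]
Subsets of one-sided sets are one-sided, so the first case, applied in dimension $n+2$, finishes the proof.
\end{proof}

The dimension entered only through the entropy of the pure states $\rho_x$. To remove it we take for $\rho_x$ a rotation of $\omega$. The construction below is the usual approximation of a displaced thermal state by two-level systems, see for instance~\cite{gutakahn}.

\begin{lemma}
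\label{thermal}
Let $F$ be a Euclidean space, $\tau>0$ and $\theta\in(0,1)$. For each integer $N\geq1$ there are a Euclidean space $\HH$, a linear map $a\colon F\to\mathcal L(\HH)$ and an invertible state $\omega$ with the following property. For every $x\in F$ and all large $N$ there is a state $\rho_x$ such that $\tr\rho_xa(u)=\sca{u,x}$ for all $u\in F$ and, as $N\to\infty$,
\begin{align*}
\tr\rho_xa(u)a(v)^*&\to\sca{u,x}\sca{v,x}+\tau^2\sca{u,v},\\
\tr\rho_xa(u)^*a(v)&\to\sca{u,x}\sca{v,x}+\theta\tau^2\sca{u,v},\\
D(\rho_x\,\vert\,\omega)&\to\frac{\log(1/\theta)}{1-\theta}\,\frac{\abs{x}^2}{\tau^2} .
\end{align*}
\end{lemma}
\begin{proof}
Let $\mu=(1-\theta)/(1+\theta)$ and
\[ \omega_0=\frac1{1+\theta}\begin{pmatrix}1&0\\0&\theta\end{pmatrix},\qquad
b=\tau\sqrt{1+\theta}\begin{pmatrix}0&1\\0&0\end{pmatrix}, \]
so that $\tr\omega_0bb^*=\tau^2$ and $\tr\omega_0b^*b=\theta\tau^2$. If $\rho$ is the conjugate of $\omega_0$ by the rotation of angle $\varphi$, then
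\[ \tr\rho b=\tau\sqrt{1+\theta}\,\mu\sin\varphi\cos\varphi,\qquad
D(\rho\,\vert\,\omega_0)=\tr(\omega_0-\rho)\log\omega_0=\mu\log(1/\theta)\sin^2\varphi . \]
So for every small real $t$ there is a state $\rho(t)$ with $\tr\rho(t)b=t$, such that as $t\to0$
\[ \rho(t)\to\omega_0,\qquad D(\rho(t)\,\vert\,\omega_0)=\frac{\log(1/\theta)}{1-\theta}\,\frac{t^2}{\tau^2}+o(t^2) . \]
Identify $F$ with $\R^d$ and let $\HH$ be the tensor product of copies of $\R^2$ indexed by $(j,s)\in[d]\times[N]$. Denote by $b_{j,s}$ the operator $b$ acting on the factor $(j,s)$ and set
\[ a(u)=N^{-1/2}\sum_{j,s}u_jb_{j,s},\qquad\omega=\bigotimes_{j,s}\omega_0,\qquad\rho_x=\bigotimes_{j,s}\rho(x_j/\sqrt N) . \]
The assertions on the mean and on the entropy are immediate. Since $\rho_x$ is a product state,
\[ \tr\rho_xa(u)a(v)^*=\sca{u,x}\sca{v,x}+\sum_ju_jv_j\bigl(\tr\rho(x_j/\sqrt N)bb^*-x_j^2/N\bigr), \]
and the same holds for $a(u)^*a(v)$ with $b^*b$ in place of $bb^*$. This gives the two other limits.
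\end{proof}

\begin{proof}[Proof of Theorem~\ref{free}]
We may assume that $S$ is finite. Apply Lemma~\ref{thermal} to each $F_i$, let $\omega$ and $\rho_x$ be the tensor products of the resulting states, and define $Q$ by~\eqref{Q}. Then $\tr\rho_xQ(U)=\sca{U,x_{[k]}}$, and by~\eqref{expand}
\[ \lim_N\tr\rho_xQ(U)Q(U)^*\leq\sum_{I\subset[k]}\theta^{\abs{I\backslash L}}\tau^{2\abs{I}}\abs{\sca{U,x_{[k]\backslash I}}}^2 . \]
The same bound holds for $Q(U)^*Q(U)$, with $\theta^{\abs{I\cap L}}$ in place of $\theta^{\abs{I\backslash L}}$. Let $H_l$ be the symmetric part of $Q_l=Q(A_l)$. Then $\tr\rho_xH_l=\sca{A_l,x_{[k]}}$ and $H_l^2\leq(Q_lQ_l^*+Q_l^*Q_l)/2$. Hence, for $x\in S$,
\[ \limsup_N\sum_l\tr\rho_xH_l^2\leq\sum_{I\subset[k]}\theta^{e(I)}\tau^{2\abs{I}}\abs{\sca{A,x_{[k]\backslash I}}}^2,\qquad
\lim_ND(\rho_x\,\vert\,\omega)\leq\frac k{\tau^2}\,\frac{\log(1/\theta)}{1-\theta} . \]
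It remains to apply Lemma~\ref{states} and to let $N\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{euclid} for odd orders}

Let $k=2r+1\geq3$ and normalize $A$ by $\sigma_1=1$. Replacing $F_{k+1}$ by the span of the vectors $\sca{A,x_{[k]}}$, we can assume that its dimension is at most $n^k$. Let
\[ \tau=n^{\frac1k-\frac12},\qquad\eta=n^{-\frac1{2k}} . \]
By~\eqref{trivial} we have $\sigma_0\leq1$ and
\begin{equation}
\label{numbers}
\tau^j\sigma_j\leq\tau^jn^{\frac{j-1}2}\leq\eta\quad(1\leq j\leq r),\qquad
\tau^j\sigma_{j+1}\leq n^{\frac rk}=\frac1{\eta\tau}\quad(0\leq j\leq r) .
\end{equation}
Let $T'$ be the product of the unit balls of $F_1,\dotsc,F_{2r}$. From now on complements are taken in $[2r]$. For $y\in T'$ and $I\subset[2r]$, we view $\sca{A,y_{I^c}}$ as an operator from $F_k$ to $F_{I\cup\{k+1\}}$. By definition of the $\sigma_j$,
\begin{equation}
\label{ophs}
\norm{\sca{A,y_{I^c}}}_{\mathrm{op}}\leq\sigma_{\abs{I}},\qquad\abs{\sca{A,y_{I^c}}}\leq\sigma_{\abs{I}+1} .
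\end{equation}

For $\xi\in F_{k+1}$ put $G_\xi=\sca{A,\xi}$ and $G_\xi(y)=\sca{G_\xi,y_{[2r]}}\in F_k$, so that $\norm{G_\xi}=\sup_{T'}\abs{G_\xi(y)}$. Let $\lambda^2=\esp\norm{G_X}^2$ and let $X'$ be an independent copy of $X$. We have $\esp\abs{G_X(y)}^2\leq1$ on $T'$. By Jensen's inequality, and because $(X+X',X-X')$ has the law of $\sqrt2\,(X,X')$,
\begin{equation}
\label{decouple}
\lambda^2\leq1+\esp\sup_{y\in T'}\bigl(\abs{G_X(y)}^2-\abs{G_{X'}(y)}^2\bigr)=1+2\esp\sup_{y\in T'}\sca{G_X(y),G_{X'}(y)} .
\end{equation}
Given $X'$, the last process has even order and we would like to use Theorem~\ref{half}. The difficulty is that the derivatives of $G_{X'}$, which have the right size at any fixed $y$, may be too large at some points of $T'$. We shall cancel the excess by means of additional variables.

Let $\II$ be the family of sets contained in $[r]$ or in $[2r]\backslash[r]$, including the empty set. For $z=(z_I)_{I\in\II}$ with $z_I\in F_{I\cup\{k+1\}}$, define
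\[ V_\xi(y,z)=G_\xi(y)-\sum_{I\in\II}\tau^{\abs{I}-1}\sca{A,z_I\otimes y_{I^c}}\ \in F_k . \]
Its derivative with respect to the variables $y_j$, $j\in J$, is
\begin{equation}
\label{dV}
\partial_JV_\xi(y,z)=\sca{G_\xi,y_{J^c}}-\sum_{I\in\II,\ I\cap J=\emptyset}\tau^{\abs{I}-1}\sca{A,z_I\otimes y_{(I\cup J)^c}}\ \in F_{J\cup\{k\}} .
\end{equation}

\begin{lemma}
\label{correction}
There is a semi-norm $\nu$ on $F_{k+1}$, with $\esp\nu(X)\leq C_k\sqrt{\log n}$, such that for all $\xi\in F_{k+1}$ and $y\in T'$ one can find $z$ satisfying
\begin{equation}
\label{good}
\abs{z_I}\leq\nu(\xi)\quad\text{and}\quad\tau^{\abs{J}}\abs{\partial_JV_\xi(y,z)}\leq\frac{\nu(\xi)}{\eta\tau}\qquad\text{for all }I,J\in\II .
\end{equation}
\end{lemma}

This lemma is proved in the next section. Fix $\xi$, write $\nu=\nu(\xi)$ and $\Lambda=\norm{G_\xi}+\nu/\tau$. The correction terms are small in injective norm: if $y\in T'$, $\abs{z_I}\leq\nu$ and $I\cap J=\emptyset$, then by~\eqref{numbers}
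\begin{equation}
\label{small}
\tau^{\abs{I}-1}\norm{\sca{A,z_I\otimes y_{(I\cup J)^c}}}\leq\tau^{\abs{I}-1}\sigma_{\abs{I}}\,\nu\leq\nu/\tau .
\end{equation}
Consider the map
\[ \Theta(x,y,w)=\bigl\langle A,x_{[2r]}\otimes V_\xi(y,\nu w)\bigr\rangle\ \in F_{k+1} . \]
It is multi-affine in the variables $x_i,y_i$ ($i\leq2r$) and $w_I$ ($I\in\II$). The number of variables depends only on $k$ and their dimensions are at most $n^{2k}$. Put on the left the $x_i,y_i$ with $i\leq r$ and the $w_I$ with $I\subset[r]$, and put the others on the right. Let $S$ be the set of triples $(x,y,w)$ such that $x,y\in T'$, $\abs{w_I}\leq1$ for all $I$, and $(y,\nu w)$ satisfies~\eqref{good}.

Let $K$ be a one-sided set of variables taken among the $y_i$ and the $w_I$. Let $W$ be $\tau^{\abs{K}}$ times the derivative of $V_\xi(y,\nu w)$ with respect to these variables, at a point of $S$, seen as an operator defined on $F_k$. We claim that
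\begin{equation}
\label{claim}
\norm{W}_{\mathrm{op}}\leq C_k\Lambda,\qquad\abs{W}\leq C_k\Lambda/\eta .
\end{equation}
Suppose first that $K=\{y_j;\ j\in J\}$. By \eqref{dV} and~\eqref{small}, the injective norm of $\partial_JV_\xi$ is at most $C_k\Lambda$. This proves the claim if $J=\emptyset$. If $J\neq\emptyset$, then \eqref{trivial} and \eqref{numbers} give
\[ \norm{W}_{\mathrm{op}}\leq\tau^{\abs{J}}n^{\frac{\abs{J}-1}2}\,C_k\Lambda\leq C_k\Lambda, \]
and the bound on $\abs{W}$ is contained in~\eqref{good}. Suppose next that $K=\{w_I\}\cup\{y_j;\ j\in J\}$ with $I\cap J=\emptyset$. Then $j_0=\abs{I}+\abs{J}\leq r$ since $K$ is one-sided, and $W=-\nu\tau^{j_0}\sca{A,y_{(I\cup J)^c}}$. By \eqref{numbers} and \eqref{ophs} we get $\norm{W}_{\mathrm{op}}\leq\nu$ and $\abs{W}\leq\nu/(\eta\tau)$. In all other cases $W=0$, and \eqref{claim} is proved.

A one-sided set of variables of $\Theta$ consists of such a set $K$ and of variables $x_i$, $i\in I$, with $I\in\II$. The corresponding derivative of $\Theta$, multiplied by $\tau^{\abs{I}+\abs{K}}$, is the operator $\tau^{\abs{I}}\sca{A,x_{I^c}}\,W^*$. By \eqref{numbers} and~\eqref{ophs}, its Hilbert--Schmidt norm is at most $\sigma_1\norm{W}_{\mathrm{op}}$ if $I=\emptyset$, and at most $\eta\abs{W}$ otherwise. Both are bounded by $C_k\Lambda$. Theorem~\ref{half} therefore yields
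\[ \esp\sup_S\sca{\Theta,X}\leq C_k\tau^{-1}\sqrt{\log n}\ \Lambda . \]

For each $y\in T'$, Lemma~\ref{correction} provides $w$ such that $(y,y,w)\in S$. We have $\sca{\Theta(y,y,w),X}=\sca{G_X(y),V_\xi(y,\nu w)}$, and $\abs{G_\xi(y)-V_\xi(y,\nu w)}\leq C_k\nu/\tau$ by~\eqref{small}. Consequently
\[ \esp\sup_{y\in T'}\sca{G_X(y),G_\xi(y)}\leq C_k\tau^{-1}\sqrt{\log n}\,\bigl(\norm{G_\xi}+\nu(\xi)/\tau\bigr)+C_k\lambda\,\nu(\xi)/\tau . \]
Take $\xi=X'$, integrate, and set $\kappa=\tau^{-1}\sqrt{\log n}$. Then \eqref{decouple} becomes
\[ \lambda^2\leq1+C_k(\kappa\lambda+\kappa^2) . \]
Hence $\lambda\leq C_k\kappa=C_kn^{1/2-1/k}\sqrt{\log n}$, which is the upper bound of Theorem~\ref{euclid}.

\section{Proof of the correction lemma}

We show that Lemma~\ref{correction} is dual to another instance of Theorem~\ref{half}. For $u=(u_J)_{J\in\II}$ with $u_J\in F_{J\cup\{k\}}$, let
\[ \Psi(y,u)=\sum_{J\in\II}\eta\tau^{\abs{J}+1}\sca{A,u_J\otimes y_{J^c}}\ \in F_{k+1} . \]
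Write $\partial_I\Psi$ for the derivative with respect to the $y_i$, $i\in I$. Let $S'$ be the set of pairs $(y,u)$ such that $y\in T'$ and
\[ \abs{u_J}\leq1,\qquad\tau^{\abs{I}-1}\abs{\partial_I\Psi(y,u)}\leq1\qquad\text{for all }I,J\in\II . \]
This set contains $T'\times\{0\}$ and is invariant under $u\mapsto-u$, so
\[ \nu(\xi)=\sup_{(y,u)\in S'}\sca{\Psi(y,u),\xi} \]
is a semi-norm.

Let us estimate $\esp\nu(X)$. The map $\Psi$ is multi-affine. Put on the left the $y_i$ with $i\leq r$ and the $u_J$ with $J\subset[r]$, and the other variables on the right. The one-sided derivatives involving only the $y_i$ are controlled by the very definition of $S'$. Any other non-zero one-sided derivative is taken with respect to a single $u_J$ and to variables $y_i$, $i\in I$, where $I\cap J=\emptyset$ and $j=\abs{I}+\abs{J}\leq r$. Its order is $\abs{I}+1$, so by \eqref{numbers} and~\eqref{ophs} its contribution to the bound of Theorem~\ref{half} is
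\[ \tau^{\abs{I}}\,\eta\tau^{\abs{J}+1}\,\abs{\sca{A,y_{(I\cup J)^c}}}\leq\eta\tau\cdot\tau^j\sigma_{j+1}\leq1 . \]
Thus $\esp\nu(X)\leq C_k\sqrt{\log n}$.

Now fix $\xi$ and $y\in T'$. For a family of vectors indexed by $\II$, denote by $\abs{\cdot}_\infty$ the maximum and by $\abs{\cdot}_1$ the sum of their Euclidean norms. Write
\[ \bigl(\eta\tau^{\abs{J}+1}\partial_JV_\xi(y,z)\bigr)_{J\in\II}=f-Mz, \]
where $f$ does not depend on $z$ and $M$ is linear. From~\eqref{dV} we read that $\sca{f,u}=\sca{\Psi(y,u),\xi}$ and
\[ \sca{Mz,u}=\sum_{I\cap J=\emptyset}\eta\tau^{\abs{I}+\abs{J}}\sca{A,u_J\otimes z_I\otimes y_{(I\cup J)^c}}
=\sum_{I\in\II}\tau^{\abs{I}-1}\sca{\partial_I\Psi(y,u),z_I} . \]
In other words $(M^*u)_I=\tau^{\abs{I}-1}\partial_I\Psi(y,u)$. The surjection $(z,z')\mapsto Mz+z'$ induces a quotient of the norm $\max(\abs{z}_\infty,\abs{z'}_\infty)$, and the dual of this quotient norm is $\abs{M^*u}_1+\abs{u}_1$. Therefore
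\[ \min_z\,\max\bigl(\abs{z}_\infty,\abs{f-Mz}_\infty\bigr)=\sup\bigl\{\sca{f,u};\ \abs{M^*u}_1+\abs{u}_1\leq1\bigr\} . \]
Every $u$ occurring on the right satisfies $(y,u)\in S'$, so the supremum is at most $\nu(\xi)$. A minimizer $z$ then satisfies~\eqref{good}, and the proof is complete.

\end{document}
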